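# CALMNESS AND EXACT PENALIZATION AT EVERY CRITICAL LEVEL OF A TAME PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum of a constrained problem survives Eremin–Zangwill penalization exactly when the problem is calm. We extend this principle to all critical levels, for finite-dimensional problems on a compact set whose data are definable in an o-minimal structure (polynomial or analytic data, for example). No constraint qualification is imposed. For large penalty parameters, each sublevel set of the penalty function below a fixed level is shown to deformation retract onto a sublevel set of a single relaxed problem. It follows that a mountain pass value, or any other homotopy-stable minimax value, is exactly penalized if and only if it is calm. This equivalence fails for $C^\infty$ data. We also find the precise parameter threshold above which penalization preserves the homotopy type of all sublevel sets near the feasible region. For smooth data and convex constraint sets, a finite threshold is the norm of a Kuhn–Tucker multiplier. Finally, without definability, we characterize the Lipschitz constraint systems on a compact convex set for which the minimax values of every Lipschitz objective are exactly penalized, uniformly below each level.

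**Key words.** exact penalty functions, calmness, minimax values, Morse theory, o-minimal structures, error bounds

**AMS subject classifications.** 90C30, 49J35, 58E05, 03C64

## 1. Introduction.

The penalty functions of Eremin [14] and Zangwill [26] replace the problem

$$(\mathcal P)\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\in C,\ x\in S$$

by the minimization over $S$ of

$$P_\alpha:=f+\alpha r,\qquad r(x):=\operatorname{dist}(g(x)|C).$$

Burke [6] built the basic theory of constrained minimization on this replacement. His starting point is that a finite $\alpha$ suffices if and only if $\mathcal P$ is calm [5], [6, Thm. 2.1]. For global minima, calmness means that the optimal value of the relaxed problem

$$(\mathcal R_\delta)\qquad \text{minimize } f(x)\quad\text{subject to } r(x)\le\delta,\ x\in S$$

falls at most linearly as $\delta$ increases from zero.

Agreement at the minimizers does not make two nonconvex problems equivalent. One also wants to know whether they have the same basins, the same barriers between basins, and the same higher critical levels. Penalization can lower a barrier for every finite $\alpha$ even when the constraint system is regular, so that all minima are exact (Example 5.1). In this paper we determine when such changes occur.

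The argument for minima does not carry over. A minimax value is obtained by maximizing over a set $A$, such as a path, and then minimizing over $A$. The proof for minima rests on the identity $\sup_A P_\alpha=\sup_A f+\alpha\sup_A r$, which holds when $A$ is a point. A path, however, may violate the constraints by very different amounts in different places. Because of this, there is a $C^\infty$ problem in the plane whose mountain pass value is calm but is not exactly penalized (Example 3.2).

Our main result, Theorem 2.3, shows that this obstruction disappears when $S$ is compact and the data are definable. For large $\alpha$, or for any $\alpha$ in a sufficiently thin neighborhood of the feasible region, a whole sublevel set of $P_\alpha$ can be deformed into a sublevel set of one problem $\mathcal R_\delta$. In §2 we deduce a necessary and sufficient condition, with a sharp parameter threshold, for $\mathcal P$ and $P_\alpha$ to have equivalent sublevel sets. In §3 we obtain a duality formula for minimax values, and from it the equivalence of calmness and exactness. In §4 the thresholds are identified with multipliers. In §5 we drop definability and find the regularity condition that gives exactness for all Lipschitz objectives. Earlier work is reviewed in §6.

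Throughout, $S\subset\mathbb R^n$ is compact, $C\subset\mathbb R^m$ is closed, $g:S\to\mathbb R^m$ is continuous, and $f:S\to\mathbb R$ is lower semicontinuous and bounded. The feasible region $\Omega:=\{x\in S:r(x)=0\}$ is nonempty. As in [6], $\mathbb B$ is the closed unit ball, $\|\cdot\|_0$ is the dual norm, and $N(\cdot|\cdot)$ is the normal cone. We write

$$L(\delta,s):=\{x\in S: r(x)\le\delta,\ f(x)\le s\},$$

$$Y_{\alpha,\varepsilon}(t):=\{x\in S: r(x)\le\varepsilon,\ P_\alpha(x)\le t\}.$$

The restriction $r\le\varepsilon$ is redundant for large $\alpha$:

$$Y_{\alpha,\varepsilon}(t)=\{x\in S:P_\alpha(x)\le t\}\quad\text{if }\ \alpha\varepsilon\ge t-\inf f.\tag{1.1}$$

Points of the plane are ordered componentwise. An inclusion of sets is called an *equivalence* if it is a homotopy equivalence.

We call $\mathcal P$ *tame* if $S$, $C$, $f$, $g$, and the norm on $\mathbb R^m$ are definable in one o-minimal structure on the real field. This covers semialgebraic data, functions analytic near a compact box, and expressions formed from these with exp and log. We use cell decomposition, definable choice, and the following facts [9], [13].

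(O1) A definable function on $(0,a)$ is, on some interval $(0,a')$, of class $C^2$, either constant or strictly monotone, and either convex or concave.

(O2) The parameter set of a definable family of sets has a finite definable partition such that the family is topologically trivial over each piece.

(O3) A pair of compact definable sets can be triangulated. A compact definable set can be triangulated so that a given continuous definable function is affine on each simplex.

By (O3) and [17, Cor. 0.20], an inclusion $A\subset A'$ of compact definable sets is an equivalence if and only if $A$ is a strong deformation retract of $A'$.

## 2. The fundamentals: critical values, calmness, and sublevel sets.

In §§2–4 the problem $\mathcal P$ is assumed to be tame, except in Example 3.2. We begin with a standard observation.

**LEMMA 2.1.** *Let $(A_t)_{a\le t\le b}$ be an increasing family of sets such that $\widehat A:=\{(x,t):x\in A_t\}$ is compact and definable. There is a finite set $\Sigma$ such that $A_t\subset A_{t'}$ is an equivalence whenever $t\le t'$ and $(t,t']\cap\Sigma=\emptyset$. In particular, $A_a\subset A_{a+\eta}$ is an equivalence for all small $\eta>0$.*

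*Proof.* Triangulate $\widehat A$ so that the last coordinate is affine on each simplex, and let $\Sigma$ be the set of its values at the vertices. Its sublevel set $\widehat A_t$ deformation retracts onto the subcomplex spanned by the vertices of height at most $t$. The projection $\widehat A_t\to A_t$ is a homotopy equivalence, with inverse $x\mapsto(x,t)$, and these projections commute with the inclusions. □

**DEFINITION 2.1.** Let $\delta\ge0$. A number $s$ is a *critical value* of $\mathcal R_\delta$ if, for every sufficiently small $\eta>0$, the inclusion $L(\delta,s-\eta)\subset L(\delta,s)$ is not an equivalence.

By Lemma 2.1 there are finitely many critical values, and $L(\delta,s)\subset L(\delta,s')$ is an equivalence if $(s,s']$ contains none of them. The least critical value is the optimal value.

**PROPOSITION 2.2.** *There are $\delta_0>0$ and continuous nonincreasing definable functions $\varphi_1,\dots,\varphi_\nu$ on $[0,\delta_0]$ with the following properties.*

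(1) *Each $\varphi_i$ is $C^2$ on $(0,\delta_0]$ and is convex or concave.*

(2) *For $0<\delta\le\delta_0$, the critical values of $\mathcal R_\delta$ are $\varphi_1(\delta)<\dots<\varphi_\nu(\delta)$.*

(3) *Put $I(\delta,s):=\#\{i:\varphi_i(\delta)\le s\}$. If $p\le q$ are points of $(0,\delta_0]\times\mathbb R$ with $I(p)=I(q)$, then $L(p)\subset L(q)$ is an equivalence.*

The proof is given in Appendix A. Note that $p\le q$ implies $I(p)\le I(q)$.

**DEFINITION 2.2.** The functions $\varphi_i$ are the *critical branches* of $\mathcal P$. The *modulus* of $\varphi_i$ is

$$\alpha_i:=\lim_{\delta\downarrow0}\frac{\varphi_i(0)-\varphi_i(\delta)}{\delta}\in[0,+\infty],$$

and the branch is *calm* if $\alpha_i<+\infty$. We set $\alpha_*:=\max_i\alpha_i$.

A pair $(\alpha,\varepsilon)$ with $\alpha>0$ and $0<\varepsilon\le\delta_0$ is *admissible* if each function

$$\psi_i(\delta):=\varphi_i(\delta)+\alpha\delta$$

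is quasiconvex on $[0,\varepsilon]$. For such a pair we put $m_i:=\min_{[0,\varepsilon]}\psi_i$, so that $m_1\le\dots\le m_\nu$.

*Remarks.* (1) The feasible region of $\mathcal R_\delta$ is the union of those of the perturbed problems $g(x)\in C+u$ with $\|u\|\le\delta$. Hence calmness of the lowest branch $\varphi_1$ is the calmness of the value function in [6, (2.2)].

(2) For each $\alpha>0$, the pair $(\alpha,\varepsilon)$ is admissible for all small $\varepsilon$, by (O1).

(3) If $\alpha\ge\max_i|\varphi_i'(\delta_0)|$, then $(\alpha,\varepsilon)$ is admissible for every $\varepsilon\le\delta_0$. Indeed, $\psi_i$ is convex if $\varphi_i$ is convex, and is nondecreasing if $\varphi_i$ is concave.

The main theorem now follows.

**THEOREM 2.3.** *Let $\mathcal P$ be tame, let $(\alpha,\varepsilon)$ be admissible, and let $t\in\mathbb R$. If $t<m_1$, then $Y_{\alpha,\varepsilon}(t)$ is empty. Otherwise, let $i$ be the largest index with $m_i\le t$, and let $\delta\in[0,\varepsilon]$ be any number with $\psi_i(\delta)\le t$. Then*

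$$L(\delta,\,t-\alpha\delta)\ \text{ is a strong deformation retract of }\ Y_{\alpha,\varepsilon}(t).$$

*Proof.* Write $Y:=Y_{\alpha,\varepsilon}$. If $x\in Y(t)$, then $\varphi_1(r(x))\le f(x)$, and so $m_1\le t$. This proves the first assertion. For the second, we enclose $Y(t)$ in a finite union of sets $L(p)$, arranged as a staircase, whose members can be removed one at a time from the two ends.

*Step 1: raising the level.* For $\eta>0$ put $t':=t+\eta$. Put $\delta':=\delta$ if $\delta>0$, and $\delta':=\eta/(2\alpha)$ if $\delta=0$. Set

$$A:=L(\delta,t-\alpha\delta),\qquad A':=L(\delta',t'-\alpha\delta').$$

Choose $\eta$ so small that $\delta'\le\varepsilon$ and the following hold:

(a) $t'<m_{i+1}$, if $i<\nu$;

(b) $A\subset A'$ and $Y(t)\subset Y(t')$ are equivalences;

(c) the set $E:=\{\rho\in[0,\varepsilon]:\psi_l(\rho)=t'\text{ for some }l\}$ is finite and does not contain $\varepsilon$.

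Condition (b) is available by Lemma 2.1, and (c) excludes only finitely many values of $t'$. Since $\varphi_i$ is nonincreasing, we have

$$\psi_l(\delta')<t'\quad\text{for all }l\le i.\tag{2.1}$$

For $0<\rho\le\varepsilon$ define

$$p(\rho):=(\rho,t'-\alpha\rho),\qquad l(\rho):=I(p(\rho))=\#\{l:\psi_l(\rho)\le t'\}.$$

By (a), $l(\rho)\le i$.

*Step 2: one step of the staircase.* Let $\rho\in(0,\varepsilon]\setminus E$ and $l:=l(\rho)$. Put $a(\rho):=\eta$ if $l=0$, and otherwise

$$a(\rho):=\min\{\eta,\ t'-\psi_l(\rho),\ t'-\psi_l(\delta')\}.$$

This number is positive by (2.1) and the definition of $E$. If $l\ge1$, quasiconvexity gives

$$\psi_l\le t'-a(\rho)\quad\text{on the interval between }\rho\text{ and }\delta'.\tag{2.2}$$

Let $\rho'$ lie between $\rho$ and $\delta'$, with $\alpha|\rho'-\rho|\le a(\rho)$. Then $L(p(\rho))\cap L(p(\rho'))=L(q)$, where

$$q:=(\min\{\rho,\rho'\},\ t'-\alpha\max\{\rho,\rho'\}).$$

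If $l\ge1$, then (2.2) yields

$$\varphi_l(\min\{\rho,\rho'\})\le t'-a(\rho)-\alpha\min\{\rho,\rho'\}\le t'-\alpha\max\{\rho,\rho'\}.$$

Thus $I(q)\ge l$ in every case. Since $q\le p(\rho)$, we have $I(q)=l$. By Proposition 2.2,

$$L(p(\rho))\cap L(p(\rho'))\ \text{ is a strong deformation retract of }\ L(p(\rho)).\tag{2.3}$$

It also follows from (2.2) that $l(\rho')\ge l(\rho)$, and that $a(\rho')\ge a(\rho)$ if $l(\rho')=l(\rho)$.

*Step 3: the staircase is finite.* Start at a point of $(0,\varepsilon]\setminus E$ and move toward $\delta'$ as follows. From $\rho$, go to $\delta'$ if $\alpha|\delta'-\rho|\le a(\rho)$. Otherwise go to a point $\rho'\notin E$ between $\rho$ and $\delta'$ with

$$a(\rho)/2\le\alpha|\rho'-\rho|\le a(\rho).$$

The integer $l$ increases at most $i$ times, and while it is constant the step lengths are bounded away from zero. Hence $\delta'$ is reached in finitely many steps.

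Do this once from $\varepsilon$ and once from a point $\rho_0\le\min\{\delta',\eta/\alpha\}$. We obtain points $\rho_0<\dots<\rho_k=\varepsilon$, among them $\delta'$, with consecutive gaps at most $\eta/\alpha$. Let

$$Z:=\bigcup_{j=0}^k L(p(\rho_j)).$$

Clearly $Z\subset Y(t')$. If $x\in Y(t)$ and $j$ is the least index with $r(x)\le\rho_j$, then $f(x)\le t-\alpha r(x)\le t'-\alpha\rho_j$. Therefore

$$A\subset Y(t)\subset Z\subset Y(t').\tag{2.4}$$

*Step 4: collapsing the staircase.* The first member of the union $Z$ meets the union of the others exactly where it meets the second member. If $\rho_0<\delta'$, the deformation (2.3), extended by the identity, therefore removes the first member. The last member can be removed in the same way if $\rho_k>\delta'$. Repeating these operations, we find that $A'\subset Z$ is an equivalence.

By (b), both $A\subset Z$ and $Y(t)\subset Y(t')$ are now equivalences. The middle inclusion in (2.4) thus has a right and a left homotopy inverse, and so it is an equivalence. Hence $A\subset Y(t)$ is one as well. □

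The number $\delta$ can be taken to be zero when the branches are calm and $\alpha$ is large. This leads to a complete criterion for the preservation of sublevel sets.

**THEOREM 2.4.** *Let $\mathcal P$ be tame.*

(1) *If $\alpha>\alpha_*$, then for all small $\varepsilon>0$ and every $t$, the set $L(0,t)$ is a strong deformation retract of $Y_{\alpha,\varepsilon}(t)$.*

(2) *If $0<\alpha<\alpha_*$, then for each small $\varepsilon>0$ there is a $t$ for which $L(0,t)\subset Y_{\alpha,\varepsilon}(t)$ is not an equivalence.*

(3) *Fix $T\ge\sup f$. If every critical branch is calm, then for all large $\alpha$ the inclusions*

$$\{x\in\Omega:f(x)\le t\}\subset\{x\in S:P_\alpha(x)\le t\},\qquad t\le T,$$

*are all equivalences. If some branch is not calm, then for each large $\alpha$ at least one of them is not.*

*Proof.* If $\alpha>\alpha_*$ and $\varepsilon$ is small, every $\psi_i$ is nondecreasing on $[0,\varepsilon]$. We may then take $\delta=0$ in Theorem 2.3, which proves (1). The same $\varepsilon$ serves for all larger $\alpha$, so (1.1) gives the first half of (3).

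In case (2), choose $i$ with $\alpha<\alpha_i$ and let $\varepsilon\downarrow0$. For the second half of (3), choose $i$ with $\alpha_i=+\infty$, take $\varepsilon=\delta_0$, and let $\alpha\to\infty$. In both cases $(\alpha,\varepsilon)$ is eventually admissible, $m_i<\varphi_i(0)$, and $m_i\to\varphi_i(0)$. Consequently $m_i$ is eventually not a critical value of $\mathcal R_0$.

Let $\delta$ minimize $\psi_i$ on $[0,\varepsilon]$. Then $\delta>0$, so $\psi_{i-1}(\delta)<m_i$ if $i>1$. If $i<\nu$, then $m_{i+1}>m_i$, because $\psi_{i+1}>\psi_i$ on $(0,\varepsilon]$ and $\psi_{i+1}(0)\ge\varphi_i(0)>m_i$. Thus, for small $\eta>0$, Theorem 2.3 applies with this same $\delta$ at the two levels $m_i-\eta$ and $m_i$. (If $i=1$, both sets at the lower level are empty.) It identifies the inclusion $Y_{\alpha,\varepsilon}(m_i-\eta)\subset Y_{\alpha,\varepsilon}(m_i)$, up to equivalences, with

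$$L(\delta,\varphi_i(\delta)-\eta)\subset L(\delta,\varphi_i(\delta)).$$

This inclusion is not an equivalence, whereas $L(0,m_i-\eta)\subset L(0,m_i)$ is one. So $L(0,t)\subset Y_{\alpha,\varepsilon}(t)$ fails to be an equivalence at one of the two levels. Both levels lie below $\sup f$, and (1.1) completes the proof. □

Theorem 2.3 also describes the penalty function when exactness fails. Fix a degree and a coefficient field, and let $H$ denote homology in that degree. Recall that the *barcode* of one of our families of sublevel sets is the finite list of intervals $[a,b)$, $b\le+\infty$, such that the rank of the map on $H$ from level $t$ to level $t'$ is the number of intervals containing $[t,t']$.

**THEOREM 2.5.** *Let $\mathcal P$ be tame, and put $\varphi_{\nu+1}:=m_{\nu+1}:=+\infty$. For $0<\delta\le\delta_0$ the barcode of $L(\delta,\cdot)$ consists of intervals $[\varphi_i(\delta),\varphi_j(\delta))$, where the list of pairs $(i,j)$ does not depend on $\delta$. If $(\alpha,\varepsilon)$ is admissible, the barcode of $Y_{\alpha,\varepsilon}(\cdot)$ consists of the nonempty intervals $[m_i,m_j)$, taken over the same list.*

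*Proof.* Put $L_i(\rho):=L(\rho,\varphi_i(\rho))$. If $0<\rho<\rho'$ are close together, then by Proposition 2.2 the inclusions

$$L_i(\rho)\subset L(\rho',\varphi_i(\rho))\supset L_i(\rho')\tag{2.5}$$

are equivalences. So, for $i\le j$, the rank $\beta_{ij}$ of $H(L_i(\rho))\to H(L_j(\rho))$ is independent of $\rho$. This proves the first assertion.

Write $Y:=Y_{\alpha,\varepsilon}$. Let $t<t'$, with $m_i\le t<m_{i+1}$ and $m_j\le t'<m_{j+1}$. We must show that $H(Y(t))\to H(Y(t'))$ has rank $\beta_{ij}$. By Lemma 2.1 we may increase $t$ and $t'$ slightly. There are then $\delta,\delta'\in(0,\varepsilon]$ with $\psi_i(\delta)<t$ and $\psi_j(\delta')<t'$. By Proposition 2.2 and Theorem 2.3, $L_i(\delta)\subset Y(t)$ and $L_j(\delta')\subset Y(t')$ are equivalences.

By quasiconvexity, $\psi_i<t'$ between $\delta$ and $\delta'$. For nearby points $\rho,\rho'$ of this interval, all three sets in (2.5) therefore lie in $Y(t')$. Hence the image of $H(L_i(\rho))$ in $H(Y(t'))$ is constant on the interval. At $\rho=\delta$ it is the image of $H(Y(t))$, and at $\rho=\delta'$ its dimension is $\beta_{ij}$. □

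## 3. Minimax values.

We use a version of the homotopy-stable families of Ghoussoub [15].

**DEFINITION 3.1.** Let $U$ be a neighborhood of $\Omega$ in $S$, and let $A_0\subset\Omega$ be compact, possibly empty. A *minimax family* in $U$ with boundary $A_0$ is a nonempty collection $\mathcal F$ of nonempty compact sets $A$, with $A_0\subset A\subset U$, that has the following property. If $A\in\mathcal F$ and $h_\tau:A\to U$, $0\le\tau\le1$, is a homotopy that starts at the inclusion and fixes $A_0$ pointwise, then $h_1(A)\in\mathcal F$. We put $b:=\sup_{A_0}f$ (with $b=-\infty$ if $A_0=\emptyset$) and

$$V(\delta):=\inf\{\sup\nolimits_A f:\ A\in\mathcal F,\ r\le\delta\text{ on }A\},$$

$$W(\alpha,\varepsilon):=\inf\{\sup\nolimits_A P_\alpha:\ A\in\mathcal F,\ r\le\varepsilon\text{ on }A\},\qquad W(\alpha):=W(\alpha,+\infty).$$

Thus $V(0)$ is the constrained minimax value and $W(\alpha)$ is its penalized counterpart. A finite value $V(0)$ is *calm* if, for some $\alpha$, we have $V(\delta)\ge V(0)-\alpha\delta$ for all small $\delta\ge0$.

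The family of singletons gives the minimum. The paths joining two feasible points give a mountain pass value [1]. Linking and Lusternik–Schnirelmann values are further examples.

**THEOREM 3.1.** *Let $\mathcal P$ be tame, and let $\mathcal F$ be a minimax family with $V(0)<+\infty$.*

(1) *For each $\alpha>0$ and all small $\varepsilon>0$,*

$$W(\alpha,\varepsilon)=\inf_{0\le\delta\le\varepsilon}\{V(\delta)+\alpha\delta\}.$$

(2) *For all large $\alpha$,*

$$W(\alpha)=\inf_{\delta\ge0}\{V(\delta)+\alpha\delta\}.$$

(3) *On some interval $[0,\delta_1]$ with $\delta_1>0$, the function $V$ is either the constant $b$ or a critical branch.*

*Proof.* The inequalities "$\le$" in (1) and (2) follow from the definitions. Choose $\varepsilon_1\in(0,\delta_0]$ so that $\{r\le\varepsilon_1\}\subset U$ and each $\varphi_i-b$ has constant sign (positive, zero, or negative) on $(0,\varepsilon_1]$.

Let $(\alpha,\varepsilon)$ be admissible with $\varepsilon\le\varepsilon_1$, and let $t>W(\alpha,\varepsilon)$. Some $A\in\mathcal F$ lies in $Y_{\alpha,\varepsilon}(t)$, and in particular $t\ge b$. Let $i$ be as in Theorem 2.3. If $\varphi_i\ge b$ on $(0,\varepsilon_1]$, then every $\delta$ allowed by that theorem satisfies $t-\alpha\delta\ge b$. Otherwise $\varphi_i(0)\le b\le t$, and we may take $\delta=0$. In either case $A_0\subset L(\delta,t-\alpha\delta)$.

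The deformation in Theorem 2.3 therefore fixes $A_0$, and it carries $A$ within $U$ into $L(\delta,t-\alpha\delta)$. Hence $V(\delta)+\alpha\delta\le t$. This proves the formula in (1) for every admissible pair with $\varepsilon\le\varepsilon_1$. For large $\alpha$ the pair $(\alpha,\varepsilon_1)$ is admissible, and $W(\alpha)=W(\alpha,\varepsilon_1)$ by (1.1) and the bound $W(\alpha)\le V(0)$. This proves (2).

For (3), let $0<\delta\le\varepsilon_1$ and suppose that $s:=V(\delta)>b$. Then $s$ is a critical value of $\mathcal R_\delta$, since otherwise a member of $\mathcal F$ in $L(\delta,s+\eta)$ could be deformed into $L(\delta,s-\eta)$ with $A_0$ fixed. The graph of $V$ over $(0,\varepsilon_1]$ thus lies in finitely many disjoint continuous graphs. Since $V$ is nonincreasing, it can only pass from one of these to a lower one as $\delta$ increases. It therefore follows a single graph near zero.

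It remains to check continuity at zero. Let $s:=V(0+)$, so that $b\le s\le V(0)$. For small $\eta>0$, the set $L(\eta,s+\eta)$ contains a member of $\mathcal F$, and by Lemma 2.1 it deformation retracts onto $L(0,s)\supset A_0$. Hence $V(0)\le s$. □

The next result is the extension of [6, Thm. 2.1] to minimax values.

**COROLLARY 3.1.1.** *Under the hypotheses of Theorem 3.1, the value $V(0)$ is calm if and only if $W(\alpha)=V(0)$ for all large $\alpha$. Moreover, for each fixed $\alpha>0$ the following are equivalent:*

(1) *$V(\delta)\ge V(0)-\alpha\delta$ for all small $\delta\ge0$;*

(2) *$W(\alpha,\varepsilon)=V(0)$ for all small $\varepsilon>0$.*

*Proof.* Apply Theorem 3.1. For the first assertion, note that $f$ is bounded, so a calmness inequality for small $\delta$ extends to all $\delta\ge0$ once $\alpha$ is increased. □

**COROLLARY 3.1.2.** *Suppose that the data, including the norm, are semialgebraic.*

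(1) *If a finite minimax value $V(0)$ is not calm, then $V(0)-V(\delta)\sim a\delta^\theta$ as $\delta\downarrow0$ for some $a>0$ and $\theta\in(0,1)$, and*

$$V(0)-W(\alpha)\sim(1-\theta)\,a^{1/(1-\theta)}\,(\theta/\alpha)^{\theta/(1-\theta)}\qquad(\alpha\to\infty).$$

(2) *Let $\theta_i$ be the order of vanishing of $\varphi_i(0)-\varphi_i(\delta)$, with $\theta_i=+\infty$ for a constant branch. For rational $\theta>0$, the function $f+\alpha r^\theta$ preserves sublevel sets for all large $\alpha$, in the sense of Theorem 2.4(3), if and only if $\theta\le\min_i\theta_i$.*

*Proof.* The critical branches have Puiseux expansions. For (1), use Theorem 3.1 and maximize $a\delta^\theta-\alpha\delta$, noting that only $\delta=O(1/\alpha)$ matters in the infimum. For (2), observe that §2 uses only the continuity, nonnegativity, and definability of $r$. The branches belonging to $r^\theta$ are $\delta\mapsto\varphi_i(\delta^{1/\theta})$. □

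For minima, the equivalence of calmness and exactness requires no structure. For mountain passes, even infinite differentiability cannot replace tameness.

**Example 3.2.** Let $S:=[-\pi/4,3\pi/4]\times[0,1]$ and $C:=\mathbb R_-$. Put $e(z):=\exp(-1/z^2)$ for $z>0$ and $e(z):=0$ otherwise. Define

$$f(x):=-\sin^2(2x_1)-e(x_2),\qquad g(x):=e(x_2)\left[x_2+\sin^2(x_1+1/x_2)\right],$$

with $g:=0$ for $x_2\le0$. Both functions are $C^\infty$ on $\mathbb R^2$, and $\Omega$ is the bottom edge of $S$. Let $\mathcal F$ consist of the paths in $S$ joining the ends of this edge. Then $b=-1$ and $V(0)=0$.

We claim that $V(\delta)\ge-4\delta$ for every $\delta>0$. If not, some path has $g\le\delta$ and $f<-4\delta$. It contains points $(0,1/\sigma_1)$ and $(\pi/2,1/\sigma_2)$ with $\sigma_j\ge1$, and at these points

$$\sin^2\sigma_1<\tfrac14,\qquad\cos^2\sigma_2<\tfrac14,\qquad \sigma_j^{-1}\exp(-\sigma_j^2)\le\delta<\exp(-\sigma_j^2).$$

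The first two inequalities give $|\sigma_1-\sigma_2|>\pi/6$. The last gives

$$\sigma_j<\sqrt{\log(1/\delta)}\le\sigma_j+\frac{\log\sigma_j}{2\sigma_j}<\sigma_j+\tfrac12,$$

so that $|\sigma_1-\sigma_2|<1/2<\pi/6$. This contradiction proves the claim.

Now fix $\alpha,\varepsilon>0$. Go up the left edge of $S$, cross along the curve $x_2=1/(k\pi-x_1)$, and come down the right edge. On the curve, $P_\alpha\le-e(x_2)(1-\alpha x_2)$. On the two edges, $P_\alpha\le-1+2\alpha e(x_2)$. For a large integer $k$ this path has $r\le\varepsilon$ and $\max P_\alpha<0$. Thus $V(0)$ is calm, and yet $W(\alpha,\varepsilon)<V(0)$ for all $\alpha$ and $\varepsilon$.

## 4. A John type multiplier rule for critical branches.

In [6, §3] the multiplier of the objective in John's rule is observed to vary inversely with the exact penalty parameter. For tame problems this relation is an identity, valid on every branch.

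**THEOREM 4.1.** *Let $\mathcal P$ be tame, let $S$ and $C$ be convex, and let $f$ and $g$ be $C^1$ near $S$. For each critical branch $\varphi_i$ there are $\bar x\in\Omega$ and $y\in N(g(\bar x)|C)$ such that $f(\bar x)=\varphi_i(0)$ and*

$$0\in\lambda\nabla f(\bar x)+g'(\bar x)^Ty+N(\bar x|S),\qquad \lambda=\frac1{1+\alpha_i},\qquad\|y\|_0=1-\lambda.$$

*Proof.* Let $D(x)$ be the subdifferential of $\operatorname{dist}(\cdot|C)$ at $g(x)$. Its elements have dual norm one if $r(x)>0$, and belong to $N(g(x)|C)$ if $r(x)=0$ [6, Prop. 3.1].

Fix $\delta\in(0,\delta_0]$, and put $s:=\varphi_i(\delta)$ and $K:=\{x\in L(\delta,s):f(x)=s\}$. We first show that there are $x\in K$, $\lambda\in[0,1]$, and $w\in D(x)$ with

$$0\in\lambda\nabla f(x)+(1-\lambda)g'(x)^Tw+N(x|S),\qquad(1-\lambda)(\delta-r(x))=0.\tag{4.1}$$

Suppose not. By separation, for each $x\in K$ there is a $z\in S$ such that $\langle\nabla f(x),z-x\rangle<0$ and, if $r(x)=\delta$, also $\langle w,g'(x)(z-x)\rangle<0$ for all $w\in D(x)$. The map $D$ is upper semicontinuous and has compact values. So $K$ has a finite cover by relatively open sets $U_j\subset S$, with points $z_j\in S$, such that

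$$\langle\nabla f(x'),z_j-x\rangle<0\qquad(x,x'\in U_j),$$

and such that either $r<\delta$ on $U_j$ or

$$\langle w,g'(x')(z_j-x)\rangle<0\qquad(x,x'\in U_j,\ w\in D(x')).$$

Take continuous functions $\chi_j\ge0$ with compact support in $U_j$, whose sum is at most one on $S$ and is positive on $K$. Define

$$h_\tau(x):=x+\tau\sum_j\chi_j(x)(z_j-x).$$

Choose $\tau_0\in(0,1]$ so that $h_\tau(x)\in U_j$ whenever $\chi_j(x)>0$ and $0\le\tau\le\tau_0$. On $[0,\tau_0]$ the function $f(h_\tau(x))$ is nonincreasing, and it is strictly decreasing if $x\in K$. The right derivative of $r(h_\tau(x))$ is nonpositive wherever $r(h_\tau(x))\ge\delta$. Hence $h_\tau$ maps every set $L(\delta,s')$ into itself. By compactness, $h_{\tau_0}$ maps $L(\delta,s)$ into $L(\delta,s-\eta)$ for all small $\eta$. Thus $s$ is not a critical value, a contradiction.

By definable choice and (O1), there is a solution $(x(\delta),\lambda(\delta),w(\delta))$ of (4.1) that is $C^1$ for small $\delta>0$. We may assume that either $\lambda\equiv1$, or $\lambda<1$ and $r(x(\delta))\equiv\delta$. The curve $x(\cdot)$ lies in $S$, so its velocity $\dot x(\delta)$ is orthogonal to $N(x(\delta)|S)$. If $r(x(\delta))\equiv\delta$, the subgradient inequality, applied on both sides of $\delta$, gives $\langle w,g'(x)\dot x\rangle=1$. Taking the inner product of (4.1) with $\dot x$, we obtain in either case

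$$\lambda(\delta)\varphi_i'(\delta)+1-\lambda(\delta)=0.$$

Put $y(\delta):=(1-\lambda(\delta))w(\delta)$, whose dual norm is $1-\lambda(\delta)$. Since $\varphi_i$ is convex or concave, $-\varphi_i'(\delta)\to\alpha_i$ as $\delta\downarrow0$. Any cluster point of $(x(\delta),\lambda(\delta),y(\delta))$ now has the required properties. □

**COROLLARY 4.1.1.** *Let the hypotheses of Theorem 4.1 hold.*

(1) *Every calm minimax value $V(0)>b$ is the value of $f$ at a Kuhn–Tucker point. This point has a multiplier whose dual norm equals*

$$\inf\{\alpha>0:W(\alpha,\varepsilon)=V(0)\text{ for some }\varepsilon>0\}.$$

(2) *If $\alpha_*$ is finite, it is the dual norm of a Kuhn–Tucker multiplier. It is finite whenever the basic constraint qualification* [6, (2.7)] *holds throughout $\Omega$.*

*Proof.* If $\alpha_i<+\infty$, then $y/\lambda$ is a Kuhn–Tucker multiplier of norm $\alpha_i$. If $\alpha_i=+\infty$, then $\lambda=0$ and $y\ne0$, which violates the basic constraint qualification. For (1), use also Theorem 3.1(3) and Corollary 3.1.1. □

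## 5. Regularity.

We now drop tameness and ask for exactness with every Lipschitz objective. For global minima, the required property is the error bound

$$\operatorname{dist}(x|\Omega)\le\kappa\,r(x)\qquad(x\in S).\tag{5.1}$$

It is sufficient by Clarke's theorem [7, Prop. 2.4.3], and the choice $f=-\operatorname{dist}(\cdot|\Omega)$ shows that it is necessary. For mountain passes it is not sufficient.

**Example 5.1.** Use Euclidean norms, and let

$$S:=[-1,1]\times[-2,2],\quad g(x):=(x_1^2-x_2,\ x_1^2+x_2),\quad C:=\{y:\min\{y_1,y_2\}\le0\}.$$

Then $r(x)=\max\{x_1^2-|x_2|,0\}$. Changing $x_2$ alone shows that (5.1) holds with $\kappa=1$, and that the system is regular in the sense of [6, Def. 2.2].

Take $f(x):=-x_1-x_2^2$ and the family of paths from $(0,1)$ to $(0,-1)$. Every path meets the axis $x_2=0$, which gives lower bounds for $V$ and $W$. The polygonal paths through $(a,1)$ and $(a,-1)$ attain these bounds. Hence

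$$V(\delta)=-\sqrt\delta\quad(0\le\delta\le1),\qquad W(\alpha)=-\frac1{4\alpha}<V(0)\quad(\alpha\ge\tfrac12).$$

What fails here is a continuous choice of the feasible point supplied by (5.1). The next theorem shows that this is the only obstruction.

**THEOREM 5.2.** *Let $S$ be convex and let $g$ be Lipschitz on $S$. The following are equivalent.*

(1) *For every Lipschitz $f$, every $T\in\mathbb R$, and every neighborhood $U$ of $\Omega$ in $S$, there is an $\alpha$ such that*

$$\min\{W(\alpha),T\}=\min\{V(0),T\}$$

*for all minimax families in $U$, including those with $V(0)=+\infty$.*

(2) *There are $\kappa\ge1$ and $\rho_0>0$ such that (5.1) holds and $\Omega$ has the following property. If $x\in\Omega$, $0<\rho\le\rho_0$, and $0\le k<n$, then every continuous map of the $k$-sphere into $\Omega\cap(x+\rho\mathbb B)$ extends to a continuous map of the $(k+1)$-disc into $\Omega\cap(x+\kappa\rho\mathbb B)$.*

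(3) *There are $\kappa,\varepsilon>0$ and a continuous map $\pi:\{x\in S:r(x)\le\varepsilon\}\to\Omega$ such that $\|\pi(x)-x\|\le\kappa\,r(x)$.*

*Proof.* (3) ⇒ (1): Decrease $\varepsilon$ so that all segments $[x,\pi(x)]$ lie in $U$. Let $f$ have Lipschitz rank $\ell$, and choose $\alpha\ge\kappa\ell$ with $\alpha\varepsilon\ge T-\inf f$. If $A\in\mathcal F$ and $\sup_AP_\alpha<T$, then $r\le\varepsilon$ on $A$. The linear homotopy shows that $\pi(A)\in\mathcal F$, and $f\circ\pi\le P_\alpha$ on $A$. Hence $V(0)\le\sup_AP_\alpha$. Since $W(\alpha)\le V(0)$ always holds, (1) follows.

(1) ⇒ (2): Take $U=S$ and $T=1$. The singletons, with $f=-\operatorname{dist}(\cdot|\Omega)$, give (5.1). Suppose that the extension property fails. Then there are points $x_j\in\Omega$, radii $\rho_j\to0$, numbers $\kappa_j\to\infty$, and maps $\sigma_j$ of spheres into $\Omega\cap(x_j+\rho_j\mathbb B)$ that have no extension into $\Omega\cap(x_j+\kappa_j\rho_j\mathbb B)$. After passing to a subsequence, $x_j\to\bar x$ and one of two cases occurs.

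(i) $\|x_j-\bar x\|\le M\rho_j$ for some $M$ and all $j$. Put $E:=\{\bar x\}$.

(ii) $\|x_j-\bar x\|/\rho_j\to\infty$ and $\|x_{j+1}-\bar x\|\le\frac12\|x_j-\bar x\|$. Put $E:=\{\bar x,x_1,x_2,\dots\}$ and $M:=0$.

Let $f:=\operatorname{dist}(\cdot|E)$, and let $\alpha$ be given by (1). The images of the extensions of $\sigma_j$ into $S$ form a minimax family. One of them is the cone with vertex $x_j$. On this cone $P_\alpha\le M'\rho_j$, where $M':=M+1+\alpha\operatorname{Lip}(r)$. For large $j$, (1) therefore yields an extension into $\Omega$ on which $f<2M'\rho_j$.

In case (i), its image lies in $x_j+(2M'+M)\rho_j\mathbb B$. In case (ii), the distance from $x_j$ to the rest of $E$ is at least $\frac12\|x_j-\bar x\|$, which eventually exceeds $4M'\rho_j$. The image is connected and meets $x_j+\rho_j\mathbb B$, so it lies in $x_j+2M'\rho_j\mathbb B$. Either conclusion contradicts the choice of $\sigma_j$ for large $j$.

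(2) ⇒ (3): We use the classical extension over skeleta; compare Semmes [22]. Take a locally finite triangulation of $\mathbb R^n\setminus\Omega$ in which the diameter of each simplex is at most its distance from $\Omega$. For a simplex $\sigma$, let $d(\sigma):=\max_\sigma\operatorname{dist}(\cdot|\Omega)$. Then $d(\sigma)\le2\operatorname{dist}(x|\Omega)$ for every $x\in\sigma$.

Put $a_0:=1$ and $a_{k+1}:=\kappa(a_k+2)+2$, and consider the subcomplex of simplices with $a_nd(\sigma)\le\rho_0$. We define a map $\pi$ of this subcomplex into $\Omega$ so that

$$\|\pi(x)-x\|\le a_kd(\sigma)\quad\text{on each }k\text{-simplex }\sigma.$$

Send each vertex to a nearest point of $\Omega$. Suppose that $\pi$ is defined on the $k$-skeleton, and let $\sigma$ be a $(k+1)$-simplex with vertex $v$. Then $\pi(\partial\sigma)$ lies within $(a_k+2)d(\sigma)\le\rho_0$ of $\pi(v)$. The extension provided by (2) satisfies the required bound.

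Finally, let $\pi$ be the identity on $\Omega$. Then $\pi$ is defined near $\Omega$ and satisfies $\|\pi(x)-x\|\le2a_n\operatorname{dist}(x|\Omega)$, so it is continuous at the points of $\Omega$ as well. Together with (5.1), this gives (3). □

In ordinary nonlinear programming and in conic programming, the continuous choice comes for free. The parameter bound is the one known for minima [6, Cor. 2.3.1].

**THEOREM 5.3.** *Let $S$ and $C$ be convex, let $g$ be $C^1$ near $S$, and suppose that (5.1) holds. Then the conditions of Theorem 5.2 hold. Moreover, if $f$ is Lipschitz of rank $\ell$ and $\alpha>\kappa\ell$, then for all small $\varepsilon>0$ and every $t$, the set $L(0,t)$ is a strong deformation retract of $Y_{\alpha,\varepsilon}(t)$.*

*Proof.* Choose $\kappa'>\kappa$ and $\theta\in(0,1)$ with $(1-\theta)\alpha\ge\kappa'\ell$. Let $\varepsilon$ be so small that

$$\|g(z)-g(x)-g'(x)(z-x)\|\le\frac{\theta}{3\kappa'}\|z-x\|$$

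whenever $x,z\in S$ and $\|z-x\|\le\kappa'\varepsilon$. For $0<r(x)\le\varepsilon$, let $F(x)$ be the set of $z\in S$ with

$$\|z-x\|<\kappa'r(x),\qquad\operatorname{dist}(g(x)+g'(x)(z-x)|C)<\tfrac12\theta r(x).$$

This set is convex and contains every nearest point to $x$ in $\Omega$. For fixed $z$, the condition $z\in F(x)$ is open in $x$. A partition of unity therefore gives a continuous selection $G$ of $F$, which extends continuously by the identity on $\Omega$.

For $x_\tau:=x+\tau(G(x)-x)$ and $0\le\tau\le1$, the convexity of $\operatorname{dist}(\cdot|C)$ gives

$$r(x_\tau)\le(1-\tau+\tau\theta)\,r(x).$$

Since $f(x_\tau)\le f(x)+\tau\ell\kappa'r(x)$, it follows that $P_\alpha(x_\tau)\le P_\alpha(x)$.

Traverse the segment from $G^k(x)$ to $G^{k+1}(x)$ during the time interval $[1-2^{-k},1-2^{-k-1}]$. Its length is at most $\kappa'\theta^kr(x)$. By uniform convergence we obtain a homotopy that fixes $\Omega$, preserves every $Y_{\alpha,\varepsilon}(t)$, and ends at a map $\pi$ into $\Omega$ with $\|\pi(x)-x\|\le\kappa'r(x)/(1-\theta)$. □

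## 6. Historical review.

The results on exact penalization known to us concern minimizers and stationary points. That calmness gives an exact parameter is due to Clarke [7] and to Dolecki and Rolewicz [11], and the converse is due to Burke [5]. Han and Mangasarian [16] relate the parameter to the norms of multipliers. For minima, the formula in Theorem 3.1 is elementary and belongs to augmented Lagrangian duality [21, Chap. 11]. Dolgopolik [12] gives a general account of local and global exactness, and Jiao, Pham, and Tuyen [18] treat unbounded constraint sets. Warga [25] and Dedieu [10] showed that a fractional power of the residual is exact for minima of subanalytic problems. Corollary 3.1.2(2) is the counterpart of their results for all sublevel sets.

Morse theory for nonlinear programs under constraint qualifications is developed by Jongen, Jonker, and Twilt [19]. The deformations in §4 and Theorem 5.3 are of a type familiar in nonsmooth critical point theory [8]. Extracting a bound from the derivative of a minimax value is the idea of Struwe's monotonicity trick [23], and Corollary 4.1.1(1) is related to it. Differentiation along a definable curve of degenerate points is also a known device; for its use with constraint qualifications see Bolte, Hochart, and Pauwels [3].

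The sets $L(\delta,s)$ are the joint sublevel sets of two functions. For generic smooth pairs their topology is described by Wan [24] and by Budney and Kaczynski [4]. Homological finiteness statements akin to Proposition 2.2 follow from the constructibility theory of Kashiwara and Schapira [20], and we claim little novelty for that proposition. Berkouk and Petit [2] study the barcodes of linear combinations of the functions, and show that in general these carry information not contained in the one-parameter slices of the joint filtration. Theorem 2.3 shows that, for a tame pair and admissible parameters, one slice and its critical branches determine them. To our knowledge this theorem, its consequences in §§2–4, and the characterization of exactness in Theorem 5.2 are new. The implication (2) ⇒ (3) in the latter is a standard argument of quantitative topology [22].

## A. Appendix.

We prove Proposition 2.2. For $p\le q$, write $p\sim q$ if $L(p)\subset L(q)$ is an equivalence. If $p\le p'\le q$, then any two of the relations $p\sim p'$, $p'\sim q$, and $p\sim q$ imply the third. Using (O2), fix a cell decomposition of $(0,\infty)\times\mathbb R$ such that the family $L$ is trivial over each cell.

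**LEMMA A1.** *Let $p\le q$ be points of $(0,\infty)\times\mathbb R$. Then $p\sim q$ in each of the following cases:*

(1) *$p$ and $q$ are joined within one cell by a path that is nondecreasing in both coordinates;*

(2) *the segment $[p,q]$, with $p$ removed, lies in one cell.*

*Proof.* Let $u$ be a point of a cell. By Lemma 2.1, $u\sim u^+:=u+(\eta,\eta)$ for some $\eta>0$. Triviality gives homeomorphisms $h_v:L(u)\to L(v)$, jointly continuous as $v$ ranges over the cell, with $h_u$ the identity. Let $O$ be a path connected neighborhood of $u$ in the cell whose points satisfy $v\le u^+$.

For $v\in O$, the map $h_v$ is homotopic within $L(u^+)$ to the inclusion of $L(u)$. Hence $v\sim u^+$. It follows that $v\sim v'$ for all $v\le v'$ in $O$. Compactness of the path now gives (1). Assertion (2) follows from (1) and Lemma 2.1. □

*Proof of Proposition 2.2.* For small $\delta_0$, the cells over $(0,\delta_0]$ are finitely many disjoint continuous graphs and the bands they bound. By (O1), we may assume that each graph is $C^2$, is constant or strictly monotone, and is convex or concave.

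Call $p=(\rho,s)$ *critical* if $s$ is a critical value of $\mathcal R_\rho$. Call $p$ *ordinary* if $(\rho,s-\eta)\sim p$ and $(\rho-\eta,s)\sim p$ for all small $\eta>0$. Points of the bands are ordinary by Lemma A1. We show that each graph consists entirely of ordinary points or entirely of critical points.

Let $\varphi$ be one of the graphs, and let $p'=(\rho',\varphi(\rho'))$ and $p=(\rho,\varphi(\rho))$. We take $\rho'<\rho$ so close together that the rectangles used below meet no other graph.

Suppose that $\varphi$ is strictly increasing. Lemma A1 gives

$$p'\sim p,\qquad p'\sim(\rho,\varphi(\rho')),\qquad p'\sim(\rho',\varphi(\rho)).$$

Hence $(\rho,\varphi(\rho'))\sim p$ and $(\rho',\varphi(\rho))\sim p$, so $p$ is ordinary.

Suppose that $\varphi$ is nonincreasing. Take a rectangle $[\rho',\rho]\times[s^-,s^+]$ with $s^-<\varphi<s^+$ on $[\rho',\rho]$. Its horizontal sides give equivalences. Therefore one vertical side gives an equivalence if and only if the other does. By Lemma A1, a vertical side gives an equivalence exactly when its point on the graph is not critical. So criticality is locally constant along the graph, and hence constant.

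If this graph is not critical, we must also check that $(\rho',\varphi(\rho))\sim p$. For constant $\varphi$ this is Lemma A1(1). For strictly decreasing $\varphi$ it follows from

$$(\rho',s^-)\sim(\rho',\varphi(\rho))\quad\text{and}\quad(\rho',s^-)\sim(\rho,s^-)\sim p.$$

Thus the points of a noncritical graph are ordinary.

Let $\varphi_1<\dots<\varphi_\nu$ be the critical graphs. They are nonincreasing and take values in $[\inf f,\sup f]$, so they extend continuously to zero. This proves (1) and (2).

For (3), join $p$ to $q$ by a horizontal segment followed by a vertical one. Since $I$ is monotone, it is constant on both segments. Consider either segment. If all its points after the first are ordinary, then Lemma 2.1 shows that its ends are related by $\sim$, because the inclusion is also an equivalence across each of the finitely many exceptional parameters.

Otherwise a point after the first lies on the graph of some $\varphi_i$. As $I$ is constant, the preceding points of the segment lie on or above this graph. Since $\varphi_i$ is nonincreasing, the segment must be horizontal and $\varphi_i$ must be constant. The segment then lies in a single cell, and Lemma A1(1) applies. Hence $p\sim q$. □
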